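# Self-adaptive split proximal algorithms and the operator norm: a sharp logarithmic law for distance penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive split proximal algorithm does not use the norm of the linear operator $A$. We show that its admissible range of constant relaxation parameters $\rho$ nevertheless depends on this norm. For consistent problems with $\|A\|\le L$, the whole interval $(0,4)$ is admissible if and only if $L\le2$. When both functions are distance penalties, the critical parameter is $2+(4-\pi+o(1))/\log L$ as $L\to\infty$. In contrast, the regularized algorithm of Yao, Yao, Abdou and Cho, which keeps the proximal parameter fixed, converges strongly on every consistent convex problem when the relaxation parameters stay in a compact subset of $(0,4)$ and the regularization parameters satisfy the usual conditions.

**MSC:** 49J53; 65K10; 90C25

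**Keywords:** proximal split feasibility problem; self-adaptive algorithm; critical parameter; periodic orbit

## 1 Introduction

The split feasibility problem [1] is commonly solved by the CQ method [2], whose step size depends on an operator norm. López et al. [3] replaced this step by one of Polyak type. Their method converges for every relaxation parameter $\rho\in(0,4)$, whatever the operator. We ask whether the proximal extensions of the method have the same property.

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $f,g$ proper lower semicontinuous convex functions on $H_1,H_2$. The proximal split feasibility problem is to find a point of
$$\Gamma=\operatorname{argmin}f\cap A^{-1}(\operatorname{argmin}g).$$
**We always assume $\Gamma\ne\emptyset$.** We absorb the usual parameter $\lambda>0$ into $f$ and $g$, and write
$$r(x)=(I-\operatorname{prox}_g)Ax,\qquad d(x)=A^*r(x),\qquad \sigma_\mu(x)=\|x-\operatorname{prox}_{\mu f}x\|.$$

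**Remark 1.1** We call $f$ a *distance penalty* if $f=\phi(\operatorname{dist}(\cdot,C))$, where $C$ is nonempty, closed and convex, and $\phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and vanishes exactly at $0$. Examples are indicator functions, positive multiples of $\operatorname{dist}(\cdot,C)^p$ with $p\ge1$, and their Moreau envelopes.

**Split proximal algorithm** (Moudafi and Thakur [4]) Given $x_n$, set
$$x_{n+1}=\operatorname{prox}_{\mu_nf}\big(x_n-\mu_nd(x_n)\big),\tag{1.1}$$
where $\mu_n>0$ satisfies
$$\mu_n\big(\|d(x_n)\|^2+\sigma_n^2\big)=\frac{\rho_n}{2}\big(\|r(x_n)\|^2+\sigma_n^2\big),\qquad \sigma_n=\sigma_{\mu_n}(x_n).\tag{1.2}$$
If $x_n\in\Gamma$, we take $\mu_n=\rho_n/2$.

In the notation of [4, 5], $2h=\|r\|^2$, $2l=\sigma^2$ and $\theta^2=\|d\|^2+\sigma^2$. The unknown $\mu_n$ occurs on both sides of (1.2). Our convergence results hold for any choice of solution, and in our counterexamples the solution is unique.

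**Theorem 1.2** ([4]) *The sequence (1.1) converges weakly to a point of $\Gamma$ if, for some $\epsilon>0$,*
$$\epsilon\le\rho_n\le\frac{4\|r(x_n)\|^2}{\|r(x_n)\|^2+\sigma_n^2}-\epsilon.\tag{1.3}$$

Strongly convergent modifications were given in [5–7]. Besides adding a regularization term, Yao, Yao, Abdou and Cho [5] make a second change: they use $\operatorname{prox}_f$ in place of $\operatorname{prox}_{\mu_nf}$. They retain (1.3), a condition that depends on the iterates and cannot be met when $r(x_n)=0<\sigma_n$. This suggests the following question.

*Without (1.3), does the admissible range of $\rho$ depend on $\|A\|$, and does fixing the proximal parameter change the answer?*

Let $\rho^*(L)$ be the supremum of the numbers $\bar\rho\le4$ with the following property: for every constant $\rho_n\equiv\rho\in(0,\bar\rho)$, all distance penalties $f,g$ and all $A$ with $\|A\|\le L$, every sequence (1.1) converges weakly to a point of $\Gamma$. Our main result, Theorem 3.1, is
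$$\rho^*(L)=2+\frac{4-\pi+o(1)}{\log L}\qquad(L\to\infty).$$
Theorem 3.2 shows that $\rho^*(L)=4$ exactly when $L\le2$. Theorem 3.4 shows that fixing the proximal parameter removes the dependence on $\|A\|$, so that (1.3) can be dropped from [5, Theorem 3.2]. The convergence statements of Theorems 3.2 and 3.4 hold for arbitrary convex $f,g$. That of Theorem 3.1 is proved only for distance penalties. We know of no earlier result on the dependence of this range on $\|A\|$.

Several ideas in the proofs come from elsewhere. Earlier iterates serve as reference points in the last-iterate analysis of subgradient methods [8, 9]. The subgradient produced by the preceding proximal step is exploited in [10]. Constructing a convex problem from prescribed iterates follows the interpolation approach of [11], and the curve in Lemma 2.4 is a screw line in the sense of [12].

## 2 Preliminaries

We normalize $\min f=0$ and write $\tau=\rho/2$. We use the following standard facts [13]. The maps $\operatorname{prox}_{\mu f}$ and $I-\operatorname{prox}_{\mu f}$ are firmly nonexpansive, and $\sigma_\mu(x)$ is continuous and nondecreasing in $\mu$. Also,
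$$\langle d(x),x-z\rangle\ge\|r(x)\|^2\qquad(z\in\Gamma).$$
In particular $d(x)=0$ implies $r(x)=0$, and (1.2) is solvable by the intermediate value theorem.

For any $\sigma\ge0$ with $\|r\|^2+\sigma^2>0$, the relation $\mu(\|d\|^2+\sigma^2)=\tau(\|r\|^2+\sigma^2)$ at a point $x$ gives
$$\mu\ge\frac{\tau}{\max\{1,\|A\|^2\}},\qquad \|\mu d\|^2=\tau\mu\|r\|^2+\mu(\tau-\mu)\sigma^2,\tag{2.1}$$
and hence, for $z\in\Gamma$,
$$\|x-\mu d-z\|^2\le\|x-z\|^2-(2-\tau)\mu\|r\|^2+\mu(\tau-\mu)\sigma^2.\tag{2.2}$$
These formulas also hold for $x\in\Gamma$, $\sigma=0$ and $\mu=\tau$.

The first lemma follows from the demiclosedness principle and Opial's lemma [13].

**Lemma 2.1** *Suppose that $r(x_n)\to0$ and $\sigma_{\nu_n}(x_n)\to0$, where $\inf\nu_n>0$. Then all weak cluster points of $\{x_n\}$ lie in $\Gamma$. If also $\|x_n-z\|$ converges for each $z\in\Gamma$, then $\{x_n\}$ converges weakly.*

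**Lemma 2.2** *Let $z\in\operatorname{argmin}f$, $x=\operatorname{prox}_{\mu'f}y$ and $t=\mu'/\mu$. Then*
$$\|y-z\|^2\ge\|x-z\|^2+(t^2+2t)\sigma_\mu(x)^2.$$

*Proof* Since $v=(y-x)/\mu'\in\partial f(x)$, we have $\|y-z\|^2-\|x-z\|^2\ge\mu'^2\|v\|^2+2\mu'f(x)$. The identity $x=\operatorname{prox}_{\mu f}(x+\mu v)$ gives $\sigma_\mu(x)\le\mu\|v\|$. The subgradient inequality at $\operatorname{prox}_{\mu f}x$ gives $\sigma_\mu(x)^2\le\mu f(x)$. ∎

From now on,
$$b=\frac\pi4,\qquad K=\frac{2}{4-\pi}=2.3298\ldots,\qquad\text{so that }K(1-b)=\frac12.$$
The next two lemmas are the source of the constant $4-\pi$.

**Lemma 2.3** *Let $x_0,\dots,x_N$ be points of a Hilbert space, and let $R_k>0$ and $c_k\ge0$ for $0\le k<N$. Suppose that*
$$\|x_{k+1}-x_j\|^2-\|x_k-x_j\|^2\le(2q-1)c_k$$
*whenever $j\le k<N$, $1\le q\le e^{\pi/2}$, and $R_j\le qR_i$ for all $j\le i\le k$. Then*
$$\|x_N-x_0\|^2\le K\Big(\frac\pi2+\log\frac{R_0}{\min_kR_k}\Big)\sum_{k<N}c_k.$$

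*Proof* Let $u(t)=K(\sqrt2\cos t-1)$ on $[-b,b]$, and $u=0$ elsewhere. Then $\int u=1$ and
$$u(t)+\int e^{|t-s|}u(s)\,ds=K\qquad(|t|\le b).$$
Indeed, both the integral and $K-u$ are even solutions of $y''=y+2u$ with $y'(b)=y(b)$, and such a solution is unique.

The function $W=u*u$ is even and $C^1$. It is nonincreasing on $[0,\infty)$ because $u$ is even and unimodal, and it vanishes beyond $\pi/2$. Integration by parts gives
$$\int_0^{\pi/2}-W'(a)(2e^a-1)\,da=\int u^2+\iint e^{|t-s|}u(t)u(s)\,ds\,dt=K.$$

Put $e_k=x_{k+1}-x_k$ and $t_k=\max_{i\le k}\log(R_0/R_i)$. Fix $k$. For $a\in[0,\pi/2]$, let $j(a)$ be the least index $j$ with $t_j\ge t_k-a$. Then $R_{j(a)}=R_0e^{-t_{j(a)}}\le e^aR_i$ for $j(a)\le i\le k$. Therefore
$$W(0)\|e_k\|^2+2\sum_{i<k}W(t_k-t_i)\langle e_i,e_k\rangle=\int_0^{\pi/2}-W'(a)\big(\|x_{k+1}-x_{j(a)}\|^2-\|x_k-x_{j(a)}\|^2\big)\,da\le Kc_k.$$
Summing over $k$, we obtain $\int\|U\|^2\le K\sum c_k$, where $U(t)=\sum_ku(t-t_k)e_k$. The function $U$ has integral $x_N-x_0$ and is supported in an interval of length $t_{N-1}+\pi/2$. The Cauchy–Schwarz inequality completes the proof. ∎

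**Lemma 2.4** *Let $K/2<K'<K$. There are a unit vector $\mathbf n$ in a Hilbert space, a bounded curve $X_0$ orthogonal to $\mathbf n$, and an even $C^1$ function $V$ such that $X(t)=\sqrt{K'}\,t\,\mathbf n+X_0(t)$ satisfies $\|X(t)-X(s)\|^2=V(t-s)$ and, for all sufficiently small $\eta>0$,*
$$V'(t)\le(2-\eta)e^t-1-\eta\qquad(t\in\mathbb R).\tag{2.3}$$

*Proof* Let $Y(t)=e^t-\frac12-Kt$, so that $Y'-Y=K(t-b)$. Consider the Sturm–Liouville problem $-y''=\omega^2y$ on $(0,b)$, with $y(0)=0$ and $y'(b)=y(b)$. Its eigenvalues are positive because $b<1$. Its eigenfunctions are $\sin\omega_jt$, where $\tan\omega_jb=\omega_j$. Thus $\omega_0=1$ and
$$\omega_j=4j+2-b^{-1}\arctan(1/\omega_j)>4j+1\qquad(j\ge1).$$
For $\omega=\omega_j$, integration by parts gives
$$\int_0^bY\sin\omega t\,dt=\frac{\omega^2-1}{2\omega(1+\omega^2)},\qquad\int_0^b\sin^2\omega t\,dt=\frac{b(1+\omega^2)-1}{2(1+\omega^2)}.$$
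Hence the expansion of $Y$ in $L^2(0,b)$ is
$$F(t)=\sum_{j\ge1}\frac{a_j}{\omega_j}\sin\omega_jt,\qquad a_j=\frac{\omega_j^2-1}{b(1+\omega_j^2)-1}>0.$$

Compare $F$ termwise with the Fourier series
$$S(t)=\sum_{j\ge1}\frac{\sin(4j+2)t}{b(4j+2)}=\frac12\operatorname{sgn}(\sin2t)-\frac2\pi\sin2t.$$
We have $|a_j-b^{-1}|\le\omega_j^{-2}$, $\sum_{j\ge1}\omega_j^{-2}\le1/12$ and $\sum_{j\ge1}\omega_j^{-3}\le1/60$. So the series $F$ converges in $L^2_{\rm loc}(\mathbb R)$, and for almost every $t>0$,
$$|F(t)-S(t)|\le\sum_{j\ge1}\big(\omega_j^{-3}+b^{-2}(t\omega_j^{-2}+\omega_j^{-3})\big)\le0.05+0.15t.\tag{2.4}$$

For $y=Y$ and for $y=\sin\omega_jt$, the function $y'-y$ is odd about $b$. Consequently
$$y(b+s)-y(b-s)=\int_{b-s}^{b+s}y.$$
This identity passes to $F$ for almost every $s$. Since $F-Y$ vanishes on $(0,b)$, Gronwall's lemma gives $F=Y$ almost everywhere on $(0,\pi/2)$.

Next, $|S|\le\frac12$ everywhere and $S<0.14$ on $(\pi/2,\pi)$. Also $Y(\pi/2)>0.65$, $Y(\pi)>15$, and $Y'>2$ on $[\pi/2,\infty)$. Together with (2.4), these facts show that the odd function $G(t)=F(t)+Kt$ satisfies
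$$\tfrac12+t\le G(t)\le e^t-\tfrac12\qquad\text{for almost every }t>0.$$

Convolve $G$ with the triangular probability density on $[-\epsilon,\epsilon]$, where $\epsilon<\frac12$. The result is
$$G_\epsilon(t)=Kt+\sum_{j\ge1}\frac{a_j\chi_j}{\omega_j}\sin\omega_jt,\qquad0\le\chi_j=O(j^{-2}).$$
It satisfies $G_\epsilon(t)\le e^{t+\epsilon}-\frac12$ for all $t$, and $G_\epsilon(t)\le-1$ for $t\le-\frac12$. Put $\vartheta=K'/K$ and
$$X_0(t)=\Big(\frac{\sqrt{\vartheta a_j\chi_j}}{\omega_j}(\cos\omega_jt,\sin\omega_jt)\Big)_{j\ge1}\in\ell^2.$$
Then $V'=2\vartheta G_\epsilon$. For $t\le-\frac12$, (2.3) follows from $2\vartheta>1$. For $t\ge-\frac12$,
$$2e^t-1-V'(t)\ge2e^t(1-\vartheta e^\epsilon)-(1-\vartheta).$$
Since $2e^{-1/2}>1$, the right side is at least $\eta(e^t+1)$ if $\epsilon$ and then $\eta$ are chosen small. ∎

## 3 Main results

**Theorem 3.1** *For each $\epsilon_0>0$, the following statements hold for all sufficiently large $L$.*

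(i) *Let $f,g$ be distance penalties, $\Gamma\neq\emptyset$ and $\|A\|\le L$. If*
$$0<\rho_n\equiv\rho\le2+\frac{4-\pi-\epsilon_0}{\log L},$$
*then every sequence (1.1) converges weakly to a point of $\Gamma$.*

(ii) *There are a constant $\rho\in\big(2,\,2+(4-\pi+\epsilon_0)/\log L\big]$ and a finite-dimensional problem with $\Gamma\ne\emptyset$ and $\|A\|\le L$ for which (1.1) has a nonconstant periodic orbit. Here $f$ is a multiple of the distance to a half-space, $g$ is the indicator function of a polyhedron, and (1.2) has a unique solution at each point of the orbit.*

*Proof of* (i) Fix $\epsilon\in(0,1/10)$ and put $\beta=1/\log L$. It suffices to treat
$$\tau\le1+\eta_0,\qquad\eta_0=(1-7\epsilon)\beta/K.$$
In this proof, $o(1)$ refers to $L\to\infty$ with $\epsilon$ fixed, uniformly in all other data.

Let $C=\operatorname{argmin}f$, $Q=\operatorname{argmin}g$, $D(x)=\operatorname{dist}(x,C)$ and $R(x)=\operatorname{dist}(Ax,Q)$. A subscript $k$ on $D,R,r,d$ denotes evaluation at $x_k$. Put
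$$y_k=x_k-\mu_kd_k,\quad p_k=y_k-x_{k+1},\quad\ell_k=\mu_k\|d_k\|,\quad m_k=\mu_k\|r_k\|R_k,$$
$$c_k=2m_k-\ell_k^2+\|p_k\|^2+2\|p_k\|D_{k+1}.$$

The proximal map of a distance penalty moves a point along the segment toward its projection. Hence $\sigma_k\le D_k$, $\|r_k\|\le R_k$ and $D_{k+1}\le D(y_k)$. Moreover, for all $w$,
$$\langle d_k,w-x_k\rangle\le\|r_k\|(R(w)-R_k),\qquad\langle p_k,w-x_{k+1}\rangle\le\|p_k\|(D(w)-D_{k+1}).$$
If $f=\phi\circ D$, with $\phi$ extended by $+\infty$ to negative arguments, then also
$$\|p_k\|/\mu_k\in\partial\phi(D_{k+1}).\tag{3.1}$$
Expanding squares gives
$$\|x_{k+1}-w\|^2-\|x_k-w\|^2\le\ell_k^2+2\mu_k\|r_k\|(R(w)-R_k)-\|p_k\|^2+2\langle p_k,w-x_{k+1}\rangle.\tag{3.2}$$
In particular,
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-c_k\qquad(z\in\Gamma).\tag{3.3}$$
By (2.1),
$$c_k\ge\Big(\frac2\tau-1\Big)\ell_k^2+\|p_k\|^2-\frac2\tau\mu_k(\tau-\mu_k)\sigma_k^2+2\|p_k\|D_{k+1}.\tag{3.4}$$
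Nonexpansiveness gives $\sigma_k\le\ell_k+\|p_k\|$, so the first two terms sum to at least $(1-\tau/2)\sigma_k^2$. Since $\mu_k(\tau-\mu_k)\le\tau^2/4$, we obtain
$$c_k\ge(1-\tau)\sigma_k^2+2\|p_k\|D_{k+1},\qquad\Big(\frac2\tau-1\Big)\ell_k^2\le c_k+\frac\tau2\sigma_k^2.\tag{3.5}$$

Call $k$ *exceptional* if $c_k<\beta\sigma_k^2$. There are no exceptional indices when $\tau\le1-\beta$, so in Steps 1 and 2 we may assume $|\tau-1|\le\beta$.

*Step 1. The structure of an exceptional step.* If $n$ is exceptional, then $\sigma_n>0$ by (3.5). We claim that
$$\mu_n<1,\qquad\|p_n\|>\sigma_n/3,\qquad D_{n+1}\le3\beta\sigma_n.\tag{3.6}$$
If $\mu_n\ge1$, then (3.4) gives $c_n\ge(\frac12-o(1))\sigma_n^2$. If $\|p_n\|\le\sigma_n/3$, then $\ell_n^2+\|p_n\|^2\ge\frac59\sigma_n^2$, and (3.4) gives $c_n\ge(\frac1{18}-o(1))\sigma_n^2$. Both are impossible. The last bound in (3.6) now follows from (3.5).

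For a nonexceptional index, (3.5) gives
$$\|p_k\|D_{k+1}\le c_k.\tag{3.7}$$

*Step 2. The cost of moving away from $C$.* Let $n'<n$ be consecutive exceptional indices, put $s=\sigma_n$, and suppose that $D_{n'+1}<\epsilon s$. We prove that
$$E:=\sum_{n'<k<n}c_k\ge\eta_1s^2,\qquad\eta_1=(1-5\epsilon)\beta/K.\tag{3.8}$$
We may assume $E\le\beta s^2$.

Let $i_1\le n$ be the first index after $n'$ with $D_{i_1}\ge s$. Let $i_0$ be the last index in $(n',i_1)$ with $D_{i_0}<\epsilon s$. By (3.5), $\ell_{i_0}\le\epsilon s$, and hence $D_{i_0+1}\le2\epsilon s$. So there is a first index $i_2\in(i_0+1,i_1]$ with
$$\|x_{i_2}-x_{i_0+1}\|\ge(1-2\epsilon)s.$$
Put $J=\{i_0+1,\dots,i_2-1\}$.

For $k\in J$ we have $D_{k+1}\ge\epsilon s>D_{n+1}$. By (3.1), (3.6) and monotonicity of $\partial\phi$, it follows that $\|p_k\|/\mu_k\ge s/3$. With (3.7), this gives
$$\|p_k\|\le\frac{c_k}{\epsilon s},\qquad\mu_k\le\frac{3c_k}{\epsilon s^2}=o(1).\tag{3.9}$$
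Now (2.1) yields $\ell_k^2\le\tau m_k+2\tau\mu_k(\ell_k^2+\|p_k\|^2)$. Inserting this in the definition of $c_k$, we get
$$m_k\le(1+o(1))c_k,\qquad\ell_k^2\le(1+o(1))c_k.$$

We apply Lemma 2.3 with the levels $\hat R_k=\max\{R_k,\beta s\}$, $k\in J$. Let $j\le k$ lie in $J$, let $1\le q\le e^{\pi/2}$, and suppose that $\hat R_j\le q\hat R_i$ for $j\le i\le k$. For these $i$, the bound $\|r_i\|\le R_i$ and (3.9) give
$$2\mu_i\|r_i\|(R_j-R_i)\le2(q-1)m_i+2q\mu_i\beta^2s^2\le(2q-2+o(1))c_i.$$
Hence, by (3.2) and (3.9),
$$\|x_{i+1}-x_j\|^2-\|x_i-x_j\|^2\le\Big(2q-1+o(1)+\frac{2\|x_{i+1}-x_j\|}{\epsilon s}\Big)c_i.$$
Summation shows that $Z=\max_{j\le i\le k}\|x_{i+1}-x_j\|$ satisfies $Z^2\le10\beta s^2+2\beta sZ/\epsilon$. Thus $Z/s=o(1)$, and the hypothesis of Lemma 2.3 holds with $(1+o(1))c_k$ in place of $c_k$.

The function $R$ is $L$-Lipschitz, and $\|x_k-x_{i_0+1}\|\le s$ for $k\in J$. Therefore $\hat R_{i_0+1}/\hat R_k\le1+L/\beta$, and the lemma gives
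$$(1-2\epsilon)^2s^2\le(1+o(1))K\Big(\frac\pi2+\log(1+L/\beta)\Big)E=(1+o(1))\frac{KE}\beta.$$
This proves (3.8).

*Step 3. Summation.* If consecutive exceptional indices satisfy $D_{n'+1}\ge\epsilon\sigma_n$ instead, then (3.6) gives $\sigma_n^2\le\epsilon\sigma_{n'}^2$. In both cases,
$$\sum_{n'<k<n}c_k\ge\eta_1(\sigma_n^2-\epsilon\sigma_{n'}^2).$$
Let $P_M$ be the sum of $c_k$ over nonexceptional $k\le M$, and let $S_M$ be the sum of $\sigma_k^2$ over exceptional $k\le M$. The last inequality, (3.3) and (3.5) give
$$\eta_1(1-\epsilon)S_M-\text{const}\le P_M\le\|x_0-z\|^2+\eta_0S_M.$$
Since $\eta_1(1-\epsilon)>\eta_0$, both $P_M$ and $S_M$ are bounded. Hence $\sum\sigma_k^2<\infty$ and $\sum|c_k|<\infty$.

By (3.3), $\|x_k-z\|$ converges for each $z\in\Gamma$. By (3.5), $\ell_k\to0$, so $2\mu_k\|r_k\|^2\le c_k+\ell_k^2\to0$. The conclusion follows from (2.1) and Lemma 2.1. ∎

*Proof of* (ii) Take $K'$, $\eta$, $X$, $V$ and $\mathbf n$ from Lemma 2.4. Since $V(0)=V'(0)=0$, we can fix $\delta>0$ such that
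$$(2-\eta)e^\delta\le2-\eta/2,\qquad\ell^2:=1+V(\delta)/\delta\le1+\eta/2.$$
Asymptotic notation now refers to an integer $N\to\infty$ and is uniform in the indices. Set
$$\tau=1+\frac{1+\eta}{K'\delta N}.$$

*Step 1. The orbit.* Take orthonormal vectors $\xi_0,\dots,\xi_N$ orthogonal to $\mathbf n$ and to the curve $X$. Define
$$x_k=\frac{X(\delta k)}{\sqrt\delta}+\frac{\xi_k}{\sqrt2}\quad(0\le k<N),\qquad x_N=x_{N-1}+N^{1/4}\mathbf n+\xi_N,\qquad x_{N+1}=x_0.$$
For distinct $j,k<N$ we have $\|x_j-x_k\|^2=1+V(\delta(k-j))/\delta$. Also $x_N-x_0=D\mathbf n+w$, where
$$D\sim\sqrt{K'\delta}\,N,\qquad w\perp\mathbf n,\qquad1\le\|w\|=O(1).$$
Let $H_1$ be the span of $\mathbf n$ and the $x_k$. Let $C=\{x\in H_1:\langle\mathbf n,x\rangle\le0\}$ and $f=N^4\operatorname{dist}(\cdot,C)$. Put
$$\mu_k=\|x_{k+1}-x_k\|^2N^{-20}e^{-2\delta(N-k)},\qquad p_k=\mu_kN^4\mathbf n\qquad(k<N),$$
$$\mu_N=\tau/2,\qquad p_N=(1-\tau/2)D\mathbf n.$$
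With $e_k=x_{k+1}+p_k-x_k$, we have
$$\operatorname{prox}_{\mu_kf}(x_k+e_k)=x_{k+1}\qquad(0\le k\le N).$$
Let $\sigma_k=\sigma_{\mu_k}(x_k)$. Then $\sigma_N=D$, and $\sigma_k\le\|p_k\|\le N^{-15}$ for $k<N$. Define
$$m_k=\frac{\|e_k\|^2-\mu_k(\tau-\mu_k)\sigma_k^2}\tau,\qquad R_k=\sqrt{m_k/\mu_k}.\tag{3.10}$$
For $k<N$,
$$m_k=\|x_{k+1}-x_k\|^2/\tau+O(N^{-14}),\qquad R_k=(1+o(1))N^{10}e^{\delta(N-k)}.$$
Since $e_N=-\frac\tau2D\mathbf n-w$, we have $m_N=\|w\|^2/\tau\asymp1$ and $R_N\asymp1$.

*Step 2. Compatibility.* We show that, for distinct $j,k\in\{0,\dots,N\}$,
$$\langle e_k,x_k-x_j\rangle\le m_k\Big(\Big(1-\frac1N\Big)\frac{R_j}{R_k}-1\Big).\tag{3.11}$$
All distances between the points are $O(N)$.

*Case 1: $k\le N-2$ and $j\le N-1$.* Put $t=\delta(k-j)$. By (2.3),
$$2\langle e_k,x_k-x_j\rangle\le\frac{V(t+\delta)-V(t)}\delta-\ell^2+o(1)\le\Big(2-\frac\eta2\Big)e^t-2\ell^2-\frac\eta2+o(1).$$
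Twice the right side of (3.11) equals $(2\ell^2+o(1))e^t-2\ell^2+o(1)$. This is larger, since $\ell\ge1$.

*Case 2: $k\le N-2$ and $j=N$.* The estimate of Case 1 gives $\langle e_k,x_k-x_{N-1}\rangle\le0$. So the left side of (3.11) is at most $-\sqrt{K'\delta}\,N^{1/4}$, which is less than $-m_k$.

*Case 3: $k=N-1$.* Here $m_k\sim\sqrt N$. If $j<k$, the left side is $O(N^{1/4})(k-j)$, and the right side is at least $m_k\delta(k-j)/2$. If $j=N$, the left side is $-\tau m_k+O(N^{-14})\le-m_k$.

*Case 4: $k=N$.* The left side is $O(N^2)$, and the right side is at least a positive constant times $N^{10}$.

*Step 3. The operator and the polyhedron.* In $H_2=\mathbb R^{N+1}$, choose unit vectors $v_0,\dots,v_N$ with $\langle v_j,v_k\rangle=1-1/N$ for $j\ne k$. Their Gram matrix is at least $I/N$. Define $A$ and $Q$ by
$$A^*v_k=-\frac{R_k}{m_k}e_k,\qquad Q=\{q:\langle v_k,q-Ax_k\rangle\le-R_k\text{ for all }k\},$$
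and let $g$ be the indicator function of $Q$.

By (3.11), the point $Ax_j-R_jv_j$ lies in $Q$, and it satisfies the $j$th constraint with equality. It is therefore the projection of $Ax_j$ onto $Q$. Thus
$$r(x_j)=R_jv_j,\qquad d(x_j)=-e_j/\mu_j.$$
Now (3.10) is exactly (1.2) with $\rho=2\tau$. Hence $x_0,\dots,x_N$ is a nonconstant periodic orbit of (1.1). Moreover,
$$\|A\|\le\Big(N\sum_k\|A^*v_k\|^2\Big)^{1/2}\le L_N:=N^{12}e^{\delta N}.$$

To check uniqueness of the step, write (1.2) at $x_k$ as
$$\mu\|d\|^2-\tau\|r\|^2=(\tau-\mu)\min\{\mu N^4,\langle\mathbf n,x_k\rangle\}^2.$$
For $k<N$, the left side has slope at least $N^{38}$, while the slope of the right side is bounded above by $O(N^5)$. For $k=N$ and $\mu\le D/N^4$, the left side is negative and the right side is not. For $k=N$ and larger $\mu$, the equation is linear with a single root.

*Step 4. Consistency.* The $\xi$-coordinates show that $e_0,\dots,e_{N-1},\mathbf n$ are linearly independent. Since $\sum_{k=0}^Ne_k=\sum_{k=0}^Np_k$ is a positive multiple of $\mathbf n$, the vectors $e_0,\dots,e_N$ are also independent. Choose $z\in H_1$ with $\langle e_k,z-x_k\rangle=m_k$ for all $k$. Then $Az\in Q$, and
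$$\|x_{k+1}-z\|^2-\|x_k-z\|^2=\|e_k\|^2-2m_k-\|p_k\|^2-2\langle p_k,x_{k+1}-z\rangle.$$
Summing around the orbit gives
$$2\langle\mathbf n,z\rangle\sum_k\|p_k\|=N\ell^2-(\tau-1)D^2+o(N)=N\big(\ell^2-1-\eta+o(1)\big)<0.$$
Thus $z\in C$, and $\Gamma\ne\emptyset$.

Finally, given a large $L$, take the largest $N$ with $L_N\le L$. Then $\delta N\sim\log L$, and
$$\rho=2+\frac{2(1+\eta)+o(1)}{K'\log L}.$$
Since $2/K=4-\pi$, it remains to choose $K'$ close to $K$ and $\eta$ small. ∎

We next determine where the dependence on the norm begins.

**Theorem 3.2** *If $\Gamma\ne\emptyset$, $\|A\|\le2$ and $\rho_n\equiv\rho\in(0,4)$, then every sequence (1.1) converges weakly to a point of $\Gamma$, for arbitrary proper lower semicontinuous convex $f,g$. If $L>2$, then $\rho^*(L)<4$.*

*Proof* Let $\|A\|\le2$, $z\in\Gamma$ and $y_n=x_n-\mu_nd(x_n)$. Put
$$\gamma_n=\|y_{n-1}-z\|^2-\|x_n-z\|^2,\qquad t=\mu_{n-1}/\mu_n,\qquad\nu=2\mu_n/\tau.$$
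By (2.1), $t\ge1/(2\nu)$. Hence
$$t^2+2t-\nu(2-\nu)\ge\frac{(2\nu^2-2\nu-1)^2}{4\nu^2}\ge0.$$
Lemma 2.2 now gives $\mu_n(\tau-\mu_n)\sigma_n^2\le\frac{\tau^2}4\gamma_n$. By (2.2),
$$\|y_n-z\|^2\le\|y_{n-1}-z\|^2-(2-\tau)\mu_n\|r(x_n)\|^2-\Big(1-\frac{\tau^2}4\Big)\gamma_n.$$
Thus $r(x_n)\to0$, $\gamma_n\to0$, and $\|x_n-z\|$ converges. Lemma 2.2 also gives $3\sigma_{\mu_{n-1}}(x_n)^2\le\gamma_n$, so Lemma 2.1 applies.

Since $\rho^*$ is nonincreasing, it remains to treat $2<L\le2.1$. Let $A:\mathbb R\to\mathbb R^2$ be given by $Ax=(Lx,0)$. Let $g$ be the indicator function of the ray spanned by $(\cos\varphi,\sin\varphi)$, where $0<\varphi<\pi/2$ and $L^2\sin^2\varphi=\sqrt3$. Then $d(x)=\sqrt3\,x$ for $x>0$, $d(x)=L^2x$ for $x<0$, and $\|r(x)\|^2=x\,d(x)$. Put
$$\mu_0=\frac{\tau(1+\sqrt3)}4,\qquad x_1=1-\sqrt3\,\mu_0,\qquad M=\frac{L^2}\tau\big((1-\tau)x_1-1\big),$$
and let $f(x)=M\max\{x,0\}$. As $\tau\to2$, we have
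$$M\to L^2(\sqrt3-1)/4\in(0,1),\qquad\mu_0M\to L^2/4>1.$$
Fix $\tau<2$ close to $2$. Then $\Gamma=\{0\}$ and $x_1<0$.

At $x_0=1$, equation (1.2) reads $3\mu-\sqrt3\,\tau=(\tau-\mu)\min\{\mu M,1\}^2$. The right side has slope at most $M^2\tau^2/3<3$, so $\mu_0$ is the only solution, and the next iterate is $x_1$. At $x_1$, we have $\sigma_1=0$ and $\mu_1=\tau/L^2$. The next iterate is $(1-\tau)x_1-\mu_1M=1$. The orbit has period two. ∎

We now turn to the algorithm of [5]. Let $\psi:H_1\to H_1$ be a $\kappa$-contraction. Let $B$ be a bounded linear operator on $H_1$ with $\langle Bx,x\rangle\ge\zeta\|x\|^2$ for all $x$, where $\zeta>\kappa$.

**Algorithm 3.3** ([5]) Given $x_n$, put $\sigma_n=\sigma_1(x_n)$ and compute
$$\mu_n=\frac{\rho_n}2\,\frac{\|r(x_n)\|^2+\sigma_n^2}{\|d(x_n)\|^2+\sigma_n^2},\qquad w_n=\operatorname{prox}_f\big(x_n-\mu_nd(x_n)\big),$$
$$x_{n+1}=\alpha_n\psi(x_n)+(I-\alpha_nB)w_n,\qquad\alpha_n\in[0,1].$$
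If $x_n\in\Gamma$, we take $\mu_n=\rho_n/2$ and continue, since stopping there need not give the point selected by the regularization.

**Theorem 3.4** *Let $f,g$ be arbitrary proper lower semicontinuous convex functions with $\Gamma\ne\emptyset$. Assume that*

(C1) $\alpha_n\to0$;

(C2) $\sum\alpha_n=\infty$;

(C3′) $\epsilon\le\rho_n\le4-\epsilon$ *for some $\epsilon>0$.*

*Then Algorithm 3.3 converges strongly to the unique point $z$ with $z=\operatorname{proj}_\Gamma(\psi+I-B)z$. If instead $\alpha_n\equiv0$ and (C3′) holds, it converges weakly to a point of $\Gamma$.*

*Proof* For $z\in\Gamma$, put $\tau_n=\rho_n/2$ and
$$\Phi_n=\|x_n-z\|^2+2\sigma_n^2,\qquad\Delta_n=\sigma_n^2+(2-\tau_n)\mu_n\|r(x_n)\|^2.$$
Lemma 2.2 with $t=1$, inequality (2.2) and the bound $\mu_n(\tau_n-\mu_n)\le1$ give
$$\|w_n-z\|^2+3\sigma_1(w_n)^2\le\Phi_n-\Delta_n.\tag{3.12}$$
If $\alpha_n\equiv0$, then $\Phi_{n+1}\le\Phi_n-\Delta_n$, and Lemma 2.1 gives weak convergence.

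Now assume (C1) and (C2). The point $z$ in the statement exists and is unique because $B-\psi$ is Lipschitz and strongly monotone. The vector $v=\psi(z)-Bz$ satisfies $\langle v,x-z\rangle\le0$ for $x\in\Gamma$. Fix $\zeta'\in(\kappa,\zeta)$. For large $n$ we have $\|I-\alpha_nB\|\le1-\zeta'\alpha_n$, and therefore
$$\|x_{n+1}-z\|^2\le(1-\zeta'\alpha_n)\|w_n-z\|^2+\kappa\alpha_n\|x_n-z\|^2+2\alpha_n\langle v,x_{n+1}-z\rangle.$$
By (3.12), $\|x_{n+1}-w_n\|=O\big(\alpha_n(1+\sqrt{\Phi_n})\big)$. Since $\sigma_1$ is $1$-Lipschitz,
$$2\sigma_{n+1}^2\le\tfrac52\sigma_1(w_n)^2+10\|x_{n+1}-w_n\|^2.$$
Add these inequalities and use (3.12). With $\gamma=(\zeta'-\kappa)/2$ and a constant $M$, we obtain for large $n$
$$\Phi_{n+1}\le(1-\gamma\alpha_n)\Phi_n-\tfrac12\Delta_n+\alpha_nb_n,\qquad b_n=2\langle v,w_n-z\rangle+M\alpha_n.$$
As $b_n\le2\|v\|\sqrt{\Phi_n}+M$, the sequences $\{\Phi_n\}$ and $\{b_n\}$ are bounded.

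Consider any subsequence along which $\Delta_n\to0$. By (2.1), along it we have $r(x_n)\to0$ and $\|w_n-x_n\|\le\mu_n\|d(x_n)\|+\sigma_n\to0$. Lemma 2.1 gives $\limsup b_n\le0$ along this subsequence.

Consequently, for each $\eta>0$ there is $\delta>0$ such that, for large $n$, the inequality $\Delta_n<\delta$ implies $b_n\le\eta$. If instead $\Delta_n\ge\delta$ and $n$ is large, then $\alpha_nb_n\le\Delta_n/2$. In both cases,
$$\Phi_{n+1}\le(1-\gamma\alpha_n)\Phi_n+\alpha_n\eta.$$
By (C2), $\limsup\Phi_n\le\eta/\gamma$. Since $\eta$ is arbitrary, $x_n\to z$. ∎

**Remark 3.5** Theorem 3.4 fails for $\rho_n\equiv4$. Take $H_1=H_2=\mathbb R$, $A=B=I$, $f=0$, $g$ the indicator function of $\{0\}$, and $\psi\equiv1$. Let $\{\alpha_n\}$ satisfy (C1) and (C2) and vanish for odd $n$. Then $x_{2k+2}=(1-\alpha_{2k})x_{2k}-\alpha_{2k}\to-1$, although $\Gamma=\{0\}$. The case $\alpha_n\equiv0$ of Theorem 3.4 shows that the full interval $(0,4)$ is recovered by fixing the proximal parameter alone.

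**Remark 3.6** The orbits in Theorem 3.1(ii) also bound the critical parameter from above on the class of all convex $f,g$. We have not determined its asymptotic behavior on that larger class.
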